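\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title{Sharp error bounds for monotone approximations of nonconvex Hamilton-Jacobi-Bellman equations combined with algebraic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}. We study monotone approximations of the Hamilton-Jacobi-Bellman (HJB) equation of a controlled fully coupled forward-backward stochastic differential equation. This equation is combined with an algebraic equation. Its diffusion matrix may degenerate and depends on the solution and its gradient, so it is concave in the Hessian only. We assume bounded coefficients that are Lipschitz continuous ($\frac12$-H\"older in time), and a solution that is Lipschitz in space, with slopes for which the algebraic equation is a contraction. We prove that every stable monotone scheme with the usual truncation error, of order $h$ in the drift and $h^2$ in the diffusion and in time, has error $O(h^{1/2})$. When the coefficients of a Bellman equation depend on the solution and its gradient in an arbitrary Lipschitz way, we obtain $O(h^{1/3})$. Both exponents are independent of the dimension, and both are optimal in this class of schemes. The proof uses a regularization by the entropy of Gaussian-smoothed measures.

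\section{Introduction}

Dynamic programming turns a stochastic control problem into an HJB equation whose solution is in general not smooth. Such solutions are computed by monotone schemes. These converge whenever a comparison principle holds \cite{BS}, but the argument gives no rate.

In this paper we determine the rate for the equation
\begin{equation}\label{hjb}
\left\{\begin{array}{l}
\partial_tW+\inf\limits_{u\in U}\big\{\frac12\tr[\sigma\sigma^\intercal(t,x,W,V,u)D^2W]
+DW^\intercal b(t,x,W,V,u)\\
\hspace{6.2cm}+\,g(t,x,W,V,u)\big\}=0,\\
V=DW^\intercal\sigma(t,x,W,V,u),\qquad W(T,x)=\phi(x).
\end{array}\right.
\end{equation}
It comes from minimizing $Y_t$ over the controls $u$ in the fully coupled forward-backward stochastic differential equation (FBSDE)
\begin{equation}\label{fbsde}
\left\{\begin{array}{l}
dX_s=b(s,X_s,Y_s,Z_s,u_s)ds+\sigma(s,X_s,Y_s,Z_s,u_s)dB_s,\\
dY_s=-g(s,X_s,Y_s,Z_s,u_s)ds+Z_sdB_s,\qquad X_t=x,\quad Y_T=\phi(X_T).
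\end{array}\right.
\end{equation}
The algebraic equation for $V$ goes back to the four step scheme \cite{MPY}. Li and Wei \cite{LW} and Hu, Ji and Xue \cite{HJX} proved, under monotonicity or smallness conditions, that the value function is a viscosity solution of \eqref{hjb}. It is observed in \cite{HJX} that the usual doubling of variables fails once $\sigma$ depends on $W$, and their minimality theorem for $\sigma$ depending on $V$ requires a Lipschitz gradient.

For first order equations, Crandall and Lions \cite{CL} obtained the order $1/2$ without any convexity. For degenerate second order equations the theory rests on Krylov's method of shaking the coefficients \cite{K00}, which needs convexity or concavity in $(W,DW,D^2W)$ jointly. In that setting the order $1/2$ is known for particular schemes \cite{K05,DJ,JPR} and cannot be improved \cite{DK}. For general monotone schemes, Barles and Jakobsen \cite{BJ} obtained $1/2$ on one side and $1/5$ on the other. Without convexity there are results in one dimension \cite{J04}, for special Isaacs equations \cite{J06,BMZ}, and, with an unspecified exponent, for uniformly elliptic equations \cite{CS,Tu,K15}. The algorithms in \cite{DM,BZ} for coupled FBSDEs have no control and no $Z$ in $\sigma$. We know of no published error bound for general monotone schemes when a degenerate diffusion matrix depends on the solution and its gradient.

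We treat two cases (Theorem \ref{main}). In both, the equation is posed on $\R^n$, the coefficients are bounded and Lipschitz ($\frac12$-H\"older in time), and a solution $W$ that is Lipschitz in $x$ is assumed to exist. The scheme is any stable monotone scheme with the standard truncation error (Assumption \ref{A3}) and exact terminal data. Its solution $W_h$ need not have any regularity that is uniform in $h$.

The first case is \eqref{hjb}, when the product of the Lipschitz constants of $W$ in $x$ and of $\sigma$ in $z$ is less than one. Then
\[
|W_h-W|\le Ch^{1/2}.
\]
Thus the best order available for linear equations holds for this nonconvex equation, on both sides and for every such scheme. Ordinary Bellman equations are a special case.

The second case is a Bellman equation whose coefficients depend on $(W,DW)$ in an arbitrary Lipschitz way. It includes degenerate quasilinear equations, and Isaacs equations in which only the outer player acts on the diffusion. Then
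\[
|W_h-W|\le Ch^{1/3}.
\]
This loss is real. Theorem \ref{sharp} gives a fixed semilinear equation and a finite difference scheme for which the error is at least $h^{1/3}/8$ along a sequence $h\to0$. So the algebraic equation, which makes \eqref{hjb} look harder, is the reason for the better order. It forces the nonlinearity to see the gradient only in the directions of the noise. Equations that are neither convex nor concave in the Hessian are not covered.

Two difficulties have to be overcome. Mollification does not preserve subsolutions of \eqref{hjb}, and a discrete solution can be tested only with functions whose higher derivatives are under control. One device deals with both. We maximize over probability measures, with the entropy of the Gaussian-smoothed measure as a penalty. This produces test functions with controlled derivatives, and an exact identity relates their Hessians (Proposition \ref{key}). The identity contains a positive term that is quadratic in the fluctuation of the gradient. Thanks to the algebraic equation, this term absorbs the error caused by the lack of concavity.

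Some of the ingredients are known. Without the smoothing, our regularization is the Hopf-Cole transform of a Gaussian convolution. Entropy penalties and Gaussian-smoothed measures have been used for HJB equations on the Wasserstein space \cite{DS,CGKPR}, and exponential tilts are the basic tool of stochastic localization \cite{E}. The sup-convolution and the matrix inequality in Section 4 are standard \cite{CIL}.

Section 2 contains the assumptions, and Section 3 the regularization. In Section 4 we prove the error bounds and apply them to a scheme for \eqref{fbsde}. Section 5 shows that the exponents are optimal. Three technical proofs are in the Appendix.

\section{The problem formulation}

We write $|\cdot|$ for the Euclidean norm of vectors and matrices, $D$ for derivatives in $x\in\R^n$, and $\nabla$ for derivatives in all variables. Let $U$ be a nonempty set. We consider
\begin{equation}\label{pde}
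\partial_tW+F(t,x,W,DW,D^2W)=0\ \text{ in }[0,T)\times\R^n,\qquad W(T,\cdot)=\phi,
\end{equation}
where
\[
F(t,x,y,p,A)=\inf_{u\in U}\Big\{\tfrac12\tr[\Sigma\Sigma^\intercal(t,x,y,p,u)A]+f(t,x,y,p,u)\Big\}.
\]
Here $\Sigma$ takes values in $\R^{n\times d}$ and $f$ in $\R$. Equations with a supremum are reduced to this form by passing to $-W$. Viscosity solutions are understood as in \cite{CIL,HJX}. Thus a subsolution satisfies $\partial_t\varphi+F\ge0$ at the maxima of $W-\varphi$.

Fix constants $0\le L<\Lambda$ and $K\ge1$.

\begin{assumption}\label{A1}
(i) For $|p|,|p'|\le\Lambda$, each of the functions $\psi=\Sigma,f$ satisfies $|\psi|\le K$ and
\[
|\psi(t,x,y,p,u)-\psi(t',x',y',p',u)|\le K(|t-t'|^{1/2}+|x-x'|+|y-y'|+|p-p'|).
\]
(ii) Equation \eqref{pde} has a continuous viscosity solution $W$ which is $L$-Lipschitz in $x$.
\end{assumption}

The next condition is what we retain from the algebraic equation.

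\begin{assumption}\label{A2}
For each $(t,x,y,p,u)$ with $|p|\le\Lambda$ there is $\beta\in\R^n$ such that, with $\Sigma_0=\Sigma(t,x,y,p,u)$ and for all $|q|\le\Lambda$,
\begin{align*}
|\Sigma(t,x,y,q,u)-\Sigma_0|&\le K|\Sigma_0^\intercal(q-p)|,\\
|f(t,x,y,q,u)-f(t,x,y,p,u)-\beta\cdot(q-p)|&\le K|\Sigma_0^\intercal(q-p)|.
\end{align*}
\end{assumption}

\begin{proposition}\label{alg}
Let $b,\sigma,g$ be Lipschitz in $(x,y,z)$ and $\frac12$-H\"older in $t$, uniformly in the other variables, and bounded on $\{z=0\}$. Let $L_3$ be the Lipschitz constant of $\sigma$ in $z$, and suppose $L_3\Lambda<1$. Then for $|p|\le\Lambda$ the equation $V=p^\intercal\sigma(t,x,y,V,u)$ has a unique solution $V\in\R^{1\times d}$, and $V$ is bounded. The functions
\[
\Sigma=\sigma(t,x,y,V,u),\qquad f=p^\intercal b(t,x,y,V,u)+g(t,x,y,V,u)
\]
satisfy Assumptions \ref{A1}(i) and \ref{A2} for some $K$.
\end{proposition}

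\begin{proof}
The map $z\mapsto p^\intercal\sigma(t,x,y,z,u)$ is a uniform contraction. Its fixed point is therefore bounded, Lipschitz in $(x,y,p)$ and $\frac12$-H\"older in $t$. This gives Assumption \ref{A1}(i). Now fix $(t,x,y,u)$, and let $z,z'$ be the fixed points for $p,q$. Then
\[
z'-z=(q-p)^\intercal\sigma(z)+q^\intercal(\sigma(z')-\sigma(z)),\quad\text{so}\quad
|z'-z|\le\frac{|\Sigma_0^\intercal(q-p)|}{1-L_3\Lambda}.
\]
Moreover $f(q)-f(p)-b(z)\cdot(q-p)=q\cdot(b(z')-b(z))+g(z')-g(z)$. Assumption \ref{A2} follows with $\beta=b(z)$.
\end{proof}

\begin{remark}\label{value}
Under Assumptions 2.1 and 3.10 of \cite{HJX}, the value function of \eqref{fbsde} is a continuous viscosity solution of \eqref{hjb}, and its Lipschitz constant $L_W$ in $x$ satisfies $L_3L_W<1$ \cite[Lemma 3.3 and Theorem 3.11]{HJX}. We may then take $L=L_W$ and any $\Lambda\in(L_W,1/L_3)$.
\end{remark}

We turn to the schemes. Let $G\subset[0,T]\times\R^n$ be closed, for instance a grid. A scheme is an equation
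\begin{equation}\label{scheme}
\cS(t,x,W_h(t,x),W_h)=0,\qquad(t,x)\in G,\ t<T,
\end{equation}
where the last argument of $\cS$ is a continuous function on $G\cap\{s\ge t\}$ of at most linear growth. Put
\[
\mathcal I=\{(i,j):2i+j\ge2,\ i+j\le4\}.
\]
For $0<\ell\le1$ and $1\le\mu\le1/\ell$, we say that a smooth function $\varphi$ on $[t,\infty)\times\R^n$ is \emph{of type $(\mu,\ell)$} if
\[
|D\varphi|\le\Lambda,\qquad|\partial_t^iD^j\varphi|\le\mu\,\ell^{2-2i-j}\quad\text{for }(i,j)\in\mathcal I.
\]

\begin{assumption}\label{A3}
(i) (Monotonicity) If $w\le w'$ on $G\cap\{s\ge t\}$, then $\cS(t,x,y,w)\le\cS(t,x,y,w')$.

(ii) (Consistency) If $\varphi$ is of type $(\mu,\ell)$, then at $(t,x)$
\[
|\cS(t,x,\varphi(t,x),\varphi)-\partial_t\varphi-F(t,x,\varphi,D\varphi,D^2\varphi)|\le K\mu\,(h+h^2\ell^{-2}).
\]

(iii) (Stability) $W_h$ is a continuous solution of \eqref{scheme} on $G$, and $W_h-W$ is bounded. The bound may depend on $h$.
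\end{assumption}

\begin{remark}
Condition (ii) holds if the truncation error is at most a constant times
\[
h\big(1+\|D^2\varphi\|_\infty\big)+h^2\sum_{2\le2i+j\le4}\|\partial_t^iD^j\varphi\|_\infty .
\]
This is the usual form for a time step $h^2$, second order differences for the diffusion and upwind differences for the drift; compare \cite{BJ}. Products such as $h^2\|D^2\varphi\|_\infty\|D^3\varphi\|_\infty$ are also allowed. No monotonicity in $y$ is assumed, and on a grid the continuity in (iii) is automatic.
\end{remark}

\section{The regularization}

In this section we work in $\R^N$. Let $\gamma_a$ be the centered Gaussian density with covariance $aI$. For a probability measure $m$ with finite second moment, put $\nu=m*\gamma_1$ and
\[
\cH_\xi(m)=\int\nu(z)\log\frac{\nu(z)}{\gamma_3(z-\xi)}\,dz=\int\nu\log\nu+\frac16\int|\eta-\xi|^2m(d\eta)+c_N,
\]
where $c_N$ depends only on $N$. For a Lipschitz function $v$ define
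\[
\cT v(\xi)=\sup_m\Big\{\int v\,dm-\cH_\xi(m)\Big\}.
\]
We have $\nu\le1$, and the entropy of $\nu$ relative to any Gaussian is nonnegative. Hence, for every $\alpha>0$ and every $\xi$,
\begin{equation}\label{ent}
-\alpha\int|\eta-\xi|^2dm-C(\alpha,N)\le\int\nu\log\nu\le0.
\end{equation}
Using Dirac masses for the lower bound and $\alpha=1/12$ for the upper bound, we get
\begin{equation}\label{Tbounds}
v(\eta)-\tfrac16|\eta-\xi|^2-C(N)\le\cT v(\xi)\le v(\xi)+3\,\mathrm{Lip}(v)^2+C(N)
\end{equation}
for all $\xi,\eta$. The function $\cT v+|\xi|^2/6$ is convex, so $\cT v$ is continuous.

\begin{proposition}\label{key}
Suppose that, for some $\hat\xi,P\in\R^N$ and $\kappa>0$,
\[
\cT v(\xi)\le\cT v(\hat\xi)+P\cdot(\xi-\hat\xi)+\tfrac\kappa2|\xi-\hat\xi|^2\quad\text{for all }\xi.
\]
Put $\eta_0=\hat\xi+3P$ and $R(\eta)=1+|\eta-\eta_0|^2$. Then there are a probability measure $m$ and smooth functions $\psi,\varphi$ with the following properties, where $C$ depends only on $N$ and $\kappa$.

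(i) $v\le\psi$ with equality on $\operatorname{supp}m$, and $\varphi\le\cT v$ with equality at $\hat\xi$.

(ii) $\int R^3dm\le C$. For $1\le j\le4$, we have $|\nabla^j(\psi(\eta)-P\cdot\eta)|\le CR(\eta)$ everywhere, and $|\nabla^j(\varphi(\xi)-P\cdot\xi)|\le C$ for $|\xi-\hat\xi|\le2$.

(iii) $\nabla\varphi(\hat\xi)=P=\int\nabla\psi\,dm$, and
\[
\nabla^2\varphi(\hat\xi)\ge\int\Big[\nabla^2\psi+\tfrac34(\nabla\psi-P)(\nabla\psi-P)^\intercal\Big]dm .
\]
\end{proposition}

\begin{proof}
For $\tilde v(\eta)=v(\eta_0+\eta)-P\cdot\eta$, completing the square gives
\[
\cT\tilde v(\xi)=\cT v(\hat\xi+\xi)-P\cdot\xi+\tfrac32|P|^2 .
\]
So we may assume that $\hat\xi=P=0$ and $\cT v(0)=0$.

\textbf{Step 1.} We find a maximizer. By \eqref{Tbounds}, $v(\eta)\le C+\frac\kappa2|\xi|^2+\frac16|\eta-\xi|^2$. Minimizing over $\xi$ yields
\begin{equation}\label{vupper}
v(\eta)-\tfrac16|\eta|^2\le C-a|\eta|^2,\qquad a=(6+18\kappa)^{-1}.
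\end{equation}
By \eqref{ent}, $\int v\,dm-\cH_0(m)\le C-\frac a2\int|\eta|^2dm$. A maximizing sequence for $\cT v(0)$ therefore has bounded second moments, and we may assume that it converges weakly. The integrals of $v$ converge, since $v$ has linear growth, and relative entropy is lower semicontinuous. So there is a maximizer $m$, and $\int|\eta|^2dm\le C$.

Put
\[
\nu=m*\gamma_1,\qquad\chi=\log(\nu/\gamma_3),\qquad\psi=\chi*\gamma_1.
\]
Jensen's inequality gives $-C-|z|^2\le\log\nu(z)\le0$. Hence $|\chi|\le CR$ and $|\nabla^j\psi|\le C_jR$ for every $j\ge0$. Since $\log\nu+|z|^2/2$ is convex and has quadratic growth, also $|\nabla\chi(z)|\le C(1+|z|)$.

\textbf{Step 2.} We differentiate at $\varepsilon=0+$ along $(1-\varepsilon)m+\varepsilon\delta_\eta$. For $\varepsilon\le1/2$ the smoothed density lies between $\nu/2$ and $1$, so dominated convergence applies. The derivative of $\cH_0$ is $\psi(\eta)-\int\psi\,dm$. By maximality,
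\[
v(\eta)-\psi(\eta)\le\int(v-\psi)\,dm=\int v\,dm-\cH_0(m)=0 .
\]
Thus $v\le\psi$, with equality on $\operatorname{supp}m$.

Let $B_1(\eta)$ be the unit ball around a point $\eta\in\operatorname{supp}m$. Then
\[
\log\nu(\eta+z)\ge\log m(B_1(\eta))-\tfrac12(1+|z|)^2-C .
\]
Integrating against $\gamma_1(z)$ and using \eqref{vupper}, we obtain
\[
\log m(B_1(\eta))\le\psi(\eta)-\tfrac16|\eta|^2+C=v(\eta)-\tfrac16|\eta|^2+C\le C-a|\eta|^2 .
\]
Summing over a partition into cubes of diameter less than one gives
\begin{equation}\label{tail}
\int e^{a|\eta|^2/2}dm\le C.
\end{equation}

\textbf{Step 3.} We construct $\varphi$. For $\theta\in\R^N$ let $Z(\theta)=\int e^{\theta\cdot\eta}dm$ and $m_\theta=Z(\theta)^{-1}e^{\theta\cdot\eta}m$. A direct computation shows that
\begin{align*}
(m_\theta*\gamma_1)(z)&=Z(\theta)^{-1}e^{\theta\cdot z+|\theta|^2/2}\,\nu(z+\theta),\\
\gamma_3(z-2\theta)&=e^{\theta\cdot z-|\theta|^2/2}\,\gamma_3(z+\theta).
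\end{align*}
Therefore $\cH_{2\theta}(m_\theta)=\int\psi(\eta+\theta)\,dm_\theta+|\theta|^2-\log Z(\theta)$. Since $v=\psi$ on the support of $m_\theta$, the function
\begin{equation}\label{phi}
\varphi(2\theta):=\int[\psi(\eta)-\psi(\eta+\theta)]\,m_\theta(d\eta)+\log Z(\theta)-|\theta|^2
\end{equation}
satisfies $\varphi\le\cT v$ and $\varphi(0)=0$. For $|\theta|\le1$, Jensen's inequality gives $Z(\theta)\ge1/C$. So \eqref{tail} and the bounds on $\psi$ bound the derivatives of $\varphi$. This proves (i) and (ii).

\textbf{Step 4.} We compute the derivatives at $0$. Let $\bar\eta$ be the mean of $m$. From
\begin{equation}\label{score}
\nabla\nu=(\nabla\chi-z/3)\,\nu
\end{equation}
we get $\int\nabla\psi\,dm=\int\nabla\chi\,\nu=\bar\eta/3$. Then \eqref{phi} gives $\nabla\varphi(0)=\bar\eta/3$. Since $\varphi(\xi)\le\frac\kappa2|\xi|^2$, these vectors vanish.

Fix a unit vector $e$, and denote the derivative in the direction $e$ by a prime. Put
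\[
A=\int\psi''dm,\qquad\Gamma=\int(\chi')^2\nu,\qquad\omega=\int(z\cdot e)^2\nu-3=\int(\eta\cdot e)^2dm-2 .
\]
By \eqref{score} and $\int(z\cdot e)\nu'=-1$, we have $\int(z\cdot e)\chi'\nu=\omega/3$. Next,
\[
A=\iint((z-\eta)\cdot e)\,\gamma_1(z-\eta)\,\chi'(z)\,dz\,m(d\eta).
\]
Integrating first in $\eta$ gives $A=-\int\chi'\nu'=-\Gamma+\omega/9$. Splitting $z-\eta$ instead gives $\int(\eta\cdot e)\psi'dm=\omega/3-A$. We now differentiate \eqref{phi} twice and use $\bar\eta=0$:
\[
4\varphi''(0)=-A-2\int(\eta\cdot e)\psi'dm+\omega=A+\frac\omega3=4A+3\Gamma .
\]
Finally, $\Gamma\ge\int(\psi')^2dm$ by Jensen's inequality. This proves (iii).
\end{proof}

\section{The error bounds}

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A3} hold, and put $e_T=\sup_{(T,x)\in G}|W_h(T,x)-\phi(x)|$. There are $C,h_0>0$, depending only on $n,d,K,L,\Lambda,T$, such that the following holds for $0<h\le h_0$.

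(i) If Assumption \ref{A2} holds, then $\sup_G|W_h-W|\le C(e_T+h^{1/2})$.

(ii) In general, $\sup_G|W_h-W|\le C(e_T+h^{1/3})$.
\end{theorem}

In the proof, $C$ and $c$ are positive constants depending only on $n,d,K,L,\Lambda,T$. We write $\xi=(t,x)$ and $\xi'=(t',x')$, and set
\[
\Lambda_1=\tfrac12(L+\Lambda),\qquad\Lambda_2=\tfrac12(\Lambda_1+\Lambda).
\]

\subsection{Approximate subsolutions and supersolutions}

Define $w_1=\max(W_h,W)$ and $w_2=\min(W_h,W)$ on $G$, and $w_1=w_2=W$ off $G$. Then $w_1$ is upper semicontinuous, $w_2$ is lower semicontinuous, and $w_2\le W\le w_1$. Put
\[
M(t)=\sup_{[t,T]\times\R^n}(w_1-w_2)<\infty.
\]
We have $M(T)=e_T$, and we must estimate $M(0)$.

\begin{lemma}\label{test}
Let $t<T$ and let $\varphi$ be of type $(\mu,\ell)$. If $w_1-\varphi$ attains its maximum over $[t,T]\times\R^n$ at $\xi=(t,x)$, then at $\xi$
\[
\partial_t\varphi+F(\xi,w_1,D\varphi,D^2\varphi)\ge-K\mu(h+h^2\ell^{-2}).
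\]
If $w_2-\varphi$ attains its minimum there, then
\[
\partial_t\varphi+F(\xi,w_2,D\varphi,D^2\varphi)\le K\mu(h+h^2\ell^{-2}).
\]
\end{lemma}

\begin{proof}
We treat $w_1$, and normalize so that $\varphi(\xi)=w_1(\xi)$. If $w_1(\xi)>W(\xi)$, then $\xi\in G$ and $\varphi$ touches $W_h$ from above. By monotonicity $\cS(\xi,\varphi(\xi),\varphi)\ge0$, and consistency gives the claim. Otherwise $\varphi$ touches $W$ from above. The viscosity inequality remains valid at a maximum that is one-sided in time. Indeed, make the maximum strict, add $\varepsilon/(s-t)$ to $\varphi(s,\cdot)$, and let $\varepsilon\to0$.
\end{proof}

The next two lemmas are proved in the Appendix.

\begin{lemma}\label{barrier}
We have $|W(t,x)-W(t',x)|\le C|t-t'|^{1/2}$. There are constants $C_1$ and $h_0\in(0,1]$ such that, for $h\le h_0$, $t_1\in[0,T]$, $t\in[0,T]$ and $t\ge t_1-1$,
\[
\max(w_1-W,\,W-w_2)(t,x)\le M(t_1)+C_1\big(\sqrt{(t_1-t)^+}+\sqrt h\big).
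\]
\end{lemma}

Gaussian kernels are not compactly supported, so we extend $W$ and $w_1$ in time. Let $\rho_r$ be a standard mollifier of radius $r$. Put $W(t,\cdot)=W(0,\cdot)$ for $t<0$, and
\[
W(T+a,\cdot)=\phi*\rho_{\sqrt a}+C_0(\sqrt a+a),\qquad a>0.
\]
For $t\ge T$, freeze $\Sigma$ and $f$ at time $T$, and redefine $w_1=W+e_T$. Then $w_1$ is still upper semicontinuous, and on $\R^{1+n}$
\begin{equation}\label{modulus}
|W(\xi)-W(\xi')|\le L|x-x'|+C(|t-t'|^{1/2}+|t-t'|).
\end{equation}

For $C_0$ large, the first part of Lemma \ref{test} now holds for all $t\ge0$, with maxima taken over $[t,\infty)\times\R^n$. For $t<T$ this is because $w_1$ has only been increased at time $T$. At $t=T$ no smooth function touches $w_1$ from above, since $w_1(T+a,x)-w_1(T,x)\ge(C_0-L)\sqrt a$. For $t>T$ the function $w_1$ is a classical subsolution, since the time derivative and the Hessian of $\phi*\rho_{\sqrt a}$ are $O(a^{-1/2})$ and $|F|\le C(1+|A|)$.

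Suppose now that numbers $\delta,\ell$ are given with
\begin{equation}\label{scales}
0<\ell\le\delta\le1,\qquad h\le\delta\ell.
\end{equation}
For $R\ge1$, we call a smooth function \emph{$R$-regular} on a set if
\[
|\partial_t^iD^j\varphi|\le R\,\delta^{-1}\ell^{2-2i-j}\quad\text{there, for }(i,j)\in\mathcal I.
\]
Put $Q(\xi)=[t,t+\ell^2]\times\{x':|x'-x|\le\ell\}$.

\begin{lemma}\label{local}
Let $\varphi_0$ be $R$-regular on $[t,\infty)\times\R^n$ with $|D\varphi_0|\le\Lambda_2$. Let $\varphi_1$ be $R$-regular on $Q(\xi)$ with $D\varphi_1(\xi)=D\varphi_0(\xi)$. If $w_1-\varphi_0$ and $w_1-\varphi_1$ attain their maxima over these respective sets at $\xi$, then at $\xi$
\[
\partial_t\varphi_1+F(\xi,w_1,D\varphi_1,D^2\varphi_1)\ge-CR^3\delta .
\]
If $t<T$, the symmetric statement holds for $w_2$, with minima over times up to $T$.
\end{lemma}

\subsection{The proof of Theorem \ref{main}}

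Let $\delta_0=h^{1/2}$ in case (i) and $\delta_0=h^{1/3}$ in case (ii). We shall find $\epsilon,\tau\in(0,1]$, depending only on the data, such that
\begin{equation}\label{onestep}
M(t_0)\le\max\{8M(t_1),\,\delta_0/\epsilon\}\quad\text{whenever }0\le t_0<t_1\le\min(T,t_0+\tau).
\end{equation}
The theorem follows by applying \eqref{onestep} at most $1+T/\tau$ times. The constants $C,c$ below do not depend on $\epsilon$ or $\tau$.

Suppose that \eqref{onestep} fails. Write $M=M(t_0)$ and $M_1=M(t_1)<M/8$, and put
\[
\delta=\epsilon M>\delta_0,\qquad\ell=\delta\ \text{ in case (i)},\qquad\ell=\delta^2\ \text{ in case (ii)}.
\]
Lemma \ref{barrier} gives $M\le2M_1+C\sqrt\tau+C\delta$. For $\epsilon$ small this implies $M\le C\sqrt\tau$. After decreasing $\epsilon$, we may assume that $\delta$ is below any prescribed constant, that \eqref{scales} holds, and that
\begin{equation}\label{tau}
\delta^2\le M\delta\le\tau.
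\end{equation}

\textbf{Step 1.} We regularize $w_1$. Put $\|\xi\|=|x|+|t|/\delta$ and
\[
\Pi(\xi)=\Lambda_1\big(\sqrt{\delta^2+|x|^2}-\delta\big)+\delta^{-1}\big(\sqrt{\delta^4+t^2}-\delta^2\big).
\]
This function is $C$-regular, and
\[
|D\Pi|\le\Lambda_1,\quad|\partial_t\Pi|\le\delta^{-1},\quad0\le D^2\Pi\le\Lambda_1\delta^{-1}I,\quad0\le\partial_t^2\Pi\le\delta^{-3}.
\]
Since $\Lambda_1>L$ and $\delta$ is small, \eqref{modulus} and Young's inequality give
\begin{equation}\label{coercive}
|W(\xi)-W(\xi')|+C_1|t-t'|^{1/2}-\Pi(\xi-\xi')\le C\delta-c\|\xi-\xi'\|.
\end{equation}
For $\xi\in\R^{1+n}$ define
\[
\bar w(\xi)=\max_{\xi':\,t'\ge t_0}\{w_1(\xi')-\Pi(\xi-\xi')\}.
\]
The maximum is attained by \eqref{coercive}. The function $\bar w$ is $\Lambda_1$-Lipschitz in $x$ and $\delta^{-1}$-Lipschitz in $t$.

Write $\xi_\ell=(t/\ell^2,x/\ell)$, and put
\[
K_1=3(2\Lambda K^2+1),\qquad\lambda=K_1\delta/\ell^2 .
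\]
With $N=n+1$, define $v$ and $\hat w$ by
\[
v(\xi_\ell)=\lambda\bar w(\xi),\qquad\hat w(\xi)=\lambda^{-1}\cT v(\xi_\ell).
\]
We have $\mathrm{Lip}(v)\le C\lambda\ell$ and $\lambda^{-1}\le\delta$. So \eqref{Tbounds} gives $|\hat w-\bar w|\le C\delta$. With Lemma \ref{barrier} and \eqref{coercive}, this yields $\hat w\ge w_1-C\delta$ for $t\ge t_0$, and
\begin{equation}\label{what}
\hat w(\xi)\le W(\xi)+\min\big\{M,\ M_1+C_1\sqrt{(t_1-t)^+}\big\}+C\delta\quad\text{on }\R^{1+n}.
\end{equation}

\textbf{Step 2.} We double the variables. For $\xi\in\R^{1+n}$ and $\xi'\in[t_0,T]\times\R^n$ let
\begin{align*}
\Phi(\xi,\xi')&=\hat w(\xi)-\Pi(\xi-\xi')-w_2(\xi')-\Theta(\xi'),\\
\Theta(\xi')&=\tfrac M4e^{(t_0-t')/\tau}+\iota\sqrt{1+|x'|^2},
\end{align*}
where $0<\iota\le\min(\delta^2,\Lambda_2-\Lambda_1)$. By \eqref{tau}, $\Theta$ is $C$-regular on $\{t'\ge t_0\}$.

Evaluating $\Phi$ on the diagonal shows that $\sup\Phi\ge M/2$ if $\epsilon$, and then $\iota$, are small. By \eqref{coercive} and \eqref{what},
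\[
\Phi\le2M+C\delta-c\|\xi-\xi'\|-\iota|x'|,\qquad\text{and}\qquad\Phi\le2M_1+C\delta\ \text{ if }t'\ge t_1 .
\]
The last bound is less than $M/2$ for small $\epsilon$. We now fix $\epsilon$. Then $\Phi$ attains its maximum at a point $(\hat\xi,\hat\xi')$, and
\begin{equation}\label{maxpoint}
t_0\le\hat t'<t_1,\qquad\|\hat\xi-\hat\xi'\|\le CM.
\end{equation}

Let $(a,p)=\nabla\Pi(\hat\xi-\hat\xi')$. The function $\hat w-\Pi(\cdot-\hat\xi')$ has a global maximum at $\hat\xi$. In the variable $\xi_\ell$, the Hessian of $\lambda\Pi$ is at most $\kappa I$, with $\kappa=K_1\max(1,\Lambda)$. So Proposition \ref{key} applies. In the original variables it gives a point $\eta_0$ with $\|\eta_0-\hat\xi\|\le C\delta$, the weight $R(\eta)=1+|(\eta-\eta_0)_\ell|^2$, a probability measure $m$ with $\int R^3dm\le C$, and smooth functions $\psi,\varphi$ such that:
\begin{itemize}
\item[(a)] $\bar w\le\psi$, with equality on $\operatorname{supp}m$. For every $\eta$, the function $\psi$ is $CR(\eta)$-regular on $\{\xi:|(\xi-\eta)_\ell|\le3\}$, and $|D\psi(\eta)-p|\le CR(\eta)\,\ell/\delta$.
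\item[(b)] $\varphi\le\hat w$, with equality at $\hat\xi$, and $\varphi$ is $C$-regular on $Q(\hat\xi)$.
\item[(c)] $\nabla\varphi(\hat\xi)=(a,p)=\int\nabla\psi\,dm$, and $A:=D^2\varphi(\hat\xi)$ satisfies
\begin{equation}\label{gain}
A\ge\int\Big[D^2\psi+\tfrac34\lambda(D\psi-p)(D\psi-p)^\intercal\Big]dm .
\end{equation}
\end{itemize}

\textbf{Step 3.} We test $w_2$. Put
\[
\varphi_0=-\Pi(\hat\xi-\cdot)-\Theta,\qquad\varphi_1=\varphi(\cdot+\hat\xi-\hat\xi')-\Theta .
\]
By the maximality of $\Phi$ and (b), both $w_2-\varphi_0$ and $w_2-\varphi_1$ attain their minima at $\hat\xi'$, and $D\varphi_0=D\varphi_1$ there. We apply Lemma \ref{local}. The term with $\iota$ changes $F$ by at most $C\iota/\delta\le C\delta$. Since $\hat t'-t_0\le\tau$, we obtain
\begin{equation}\label{super}
a+F(\hat\xi',w_2(\hat\xi'),p,A)\le C\delta-\frac M{12\tau}.
\end{equation}

\textbf{Step 4.} We test $w_1$. Fix $u\in U$ and $\eta\in\operatorname{supp}m$, and write
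\[
R=R(\eta),\qquad q=D\psi(\eta),\qquad X=D^2\psi(\eta).
\]
Let $\eta'$ attain the maximum that defines $\bar w(\eta)$. Then $\psi+\Pi(\cdot-\eta')$ has a minimum at $\eta$. Hence $q=-D\Pi(\eta-\eta')$, $|q|\le\Lambda_1$ and $X\ge-kI$, where $k=\Lambda_1/\delta$. The matrix $J=(I+X/(2k))^{-1}$ satisfies $0<J\le2I$.

For $s\ge0$ and $e\in\R^n$ put
\[
\varphi_1(\eta'+(s,e))=\psi(\eta+(s,Je))+\Pi\big(\eta-\eta'+(0,(J-I)e)\big),
\]
and let $\varphi_0=\Pi(\eta-\cdot)$. Since $\bar w\le\psi$, both $w_1-\varphi_0$ and $w_1-\varphi_1$ attain their maxima at $\eta'$. The function $\varphi_1$ is $CR$-regular on $Q(\eta')$. At $\eta'$ we have
\[
\partial_t\varphi_1=\partial_t\psi(\eta),\qquad D\varphi_1=D\varphi_0=q,\qquad D^2\varphi_1\le JXJ+2k(J-I)^2 .
\]
The last matrix represents the quadratic form $e'\mapsto\min_e\{Xe\cdot e+2k|e-e'|^2\}$.

Let $\Sigma_0,f_0$ be the values of $\Sigma,f$ at $(\hat\xi',w_2(\hat\xi'),p,u)$. Let $\Sigma_1,f_1$ be their values at $(\eta',w_1(\eta'),q,u)$. We apply Lemma \ref{local}, bound the infimum in $F$ by its value at $u$, and use the quadratic form column by column. This gives
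\begin{equation}\label{sub}
\partial_t\psi(\eta)+\tfrac12\tr[\Sigma_0\Sigma_0^\intercal X]+k|\Sigma_1-\Sigma_0|^2+f_1\ge-CR^3\delta .
\end{equation}

\textbf{Step 5.} We compare the coefficients. By \eqref{maxpoint} and the definition of $R$, we have $\|\eta-\hat\xi'\|\le CMR^{1/2}$. Moreover, by the Lipschitz continuity of $\bar w$ and \eqref{coercive},
\[
W(\hat\xi')-C\|\eta-\hat\xi'\|\le\bar w(\eta)\le W(\eta)+M+C\delta-c\|\eta-\eta'\| .
\]
With \eqref{modulus} this gives $\|\eta'-\hat\xi'\|\le CMR^{1/2}$, and then $|w_1(\eta')-w_2(\hat\xi')|\le CMR^{1/2}$. Note that $|t|^{1/2}\le\delta+\|\xi\|$. So, by Assumption \ref{A1}(i), $\Sigma_1$ and $f_1$ differ by at most $CMR^{1/2}$ from the values of $\Sigma$ and $f$ at $(\hat\xi',w_2(\hat\xi'),q,u)$.

In case (i), take $\beta$ from Assumption \ref{A2} at the point $(\hat\xi',w_2(\hat\xi'),p,u)$. It does not depend on $\eta$. Young's inequality and $\frac38\lambda\ge(2\Lambda K^2+1)/\delta$ give
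\begin{equation}\label{loss}
k|\Sigma_1-\Sigma_0|^2+f_1\le f_0+\beta\cdot(q-p)+\tfrac38\lambda|\Sigma_0^\intercal(q-p)|^2+CR^2M^2/\delta .
\end{equation}
In case (ii), we have $|q-p|\le CR\delta$ by (a), since $\ell=\delta^2$. Then \eqref{loss} holds with $\beta=0$ by Assumption \ref{A1}(i) alone.

We insert \eqref{loss} into \eqref{sub}. The resulting inequality no longer involves $\eta'$, and we integrate it with respect to $m$. The term with $\beta$ vanishes by (c). The quadratic term in $q-p$ is absorbed by \eqref{gain}. Therefore
\[
a+\tfrac12\tr[\Sigma_0\Sigma_0^\intercal A]+f_0\ge-CM^2/\delta=-CM/\epsilon .
\]
The quantities $a,p,A$ do not depend on $u$. Taking the infimum over $u$ and comparing with \eqref{super}, we get $1/\tau\le C/\epsilon$. This is false if $\tau$ is chosen small enough. Hence \eqref{onestep} holds, and the theorem is proved. \qed

\subsection{A scheme for the controlled FBSDE}

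We now give a scheme for \eqref{hjb} that does not require solving the algebraic equation. It combines a semi-Lagrangian step \cite{DJ} with a game in the spirit of \cite{KS}.

Assume the hypotheses of Proposition \ref{alg}, and fix $\bar z\ge1+\sup|V|$. Let $T/h^2$ be an integer. Let $G$ be the grid with time step $h^2$ and space step $h^{3/2}$, and let $I_h$ denote multilinear interpolation in $x$. Put $W_h(T,\cdot)=\phi$. Going backward in time, let $W_h(t,x)$ be any solution $y$ of
\begin{equation}\label{dpp}
y=\inf_{u\in U,\,|z|\le\bar z}\Big\{h^2g+\frac1d\sum_{k=1}^d\max_\pm\Big[I_hW_h\big(t+h^2,x+h^2b\pm\sqrt d\,h\sigma_k\big)\mp\sqrt d\,hz_k\Big]\Big\}.
\end{equation}
Here $\sigma_k$ is the $k$-th column of $\sigma$, and $b,\sigma,g$ are evaluated at $(t,x,y,z,u)$.

\begin{corollary}\label{cor}
Under the hypotheses of Proposition \ref{alg} and Assumption \ref{A1}(ii), equation \eqref{dpp} always has a solution. For every choice of solutions and all small $h$,
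\[
\sup_G|W_h-W|\le Ch^{1/2}.
\]
In the setting of Remark \ref{value}, this applies to the value function of \eqref{fbsde}.
\end{corollary}

\begin{proof}
The right side of \eqref{dpp} is continuous in $y$. By backward induction, its distance to $\phi(x)$ is bounded uniformly in $(x,y)$. So a solution exists and $W_h-W$ is bounded. Let $h^2\cS$ be the right side minus $y$. Then $\cS$ is monotone, and its consistency is checked in Subsection \ref{cons}. Theorem \ref{main}(i) now applies.
\end{proof}

\section{The optimality of the exponents}

\begin{theorem}\label{sharp}
In each of the following cases there are a fixed equation and a sequence of explicit finite difference schemes with $h\to0$ and $e_T=0$, satisfying Assumptions \ref{A1} and \ref{A3} with constants independent of $h$.

(i) $n=1$, Assumption \ref{A2} holds, and $\sup_G|W_h-W|\ge\frac12h^{1/2}$.

(ii) $n=2$, the equation is semilinear, and $\sup_G|W_h-W|\ge\frac18h^{1/3}$.
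\end{theorem}

\begin{proof}
Take $T=1$ and the grid with time step $h^2$ and space step $h$. Write
\[
w=W_h(t+h^2,\cdot),\qquad\Delta_kw(x)=w(x+ke_1)+w(x-ke_1)-2w(x).
\]

(i) This is the familiar effect of numerical viscosity; compare \cite{DK}. Let $\Sigma=f=0$, $W=\phi=|x|$ and $W_h(t,\cdot)=w+\frac h2\Delta_hw$. Then $W_h(0,0)=\mathbb E|S|$, where $S$ is a symmetric random walk with $\mathbb ES^2=h$ and $\mathbb ES^4\le4h^2$. H\"older's inequality gives $\mathbb E|S|\ge\frac12h^{1/2}$.

(ii) \textbf{Step 1.} We define the equation. Put $s(x_2)=\min(|x_2|,\frac12)$ and
\[
f(x_2,p)=-32\sum_{j\ge1}\big(2^{-j}-4|x_2-2^{-j}|\big)^+\sin^2(2^j\pi p).
\]
The terms have disjoint supports in $x_2$. So $f$ is bounded, Lipschitz in $x_2$, and Lipschitz in $p$ with constant $32\pi<101$. Consider
\begin{equation}\label{ex}
\partial_tW+\tfrac12s(x_2)^2\,\partial_1^2W+f(x_2,\partial_1W)=0,\qquad W(1,x)=|x_1|.
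\end{equation}
For $|p|\le1$ we have
\[
f(x_2,p)=\max_{|\alpha|\le1}\min_{|\beta|\le101}\{f(x_2,\alpha)+\beta(p-\alpha)\}.
\]
For each $x_2$, consider the game with state $dX=\beta\,dt+s(x_2)dB$, running cost $f(x_2,\alpha)-\alpha\beta$ and terminal cost $|X|$. Let $W$ be its value for this order of play. It is a viscosity solution of the corresponding Isaacs equation \cite{BL}. Comparing costs for the same controls shows that $W$ is $1$-Lipschitz in $x_1$ and Lipschitz in $x_2$. Hence $W$ solves \eqref{ex} on each line $x_2=\mathrm{const}$, and therefore in $\R^2$. So Assumption \ref{A1} holds.

\textbf{Step 2.} We define the scheme. For $j\ge3$ let $\varepsilon=2^{-j}$ and $h=\varepsilon^3$. Put $k=\varepsilon^2$ on the line $x_2=\varepsilon$, and $k=h$ elsewhere. Define
\[
W_h(t,x)=w(x)+h^2\Big\{\frac{s^2}{2k^2}\Delta_kw+f\Big(x_2,\frac{w(x+he_1)-w(x-he_1)}{2h}\Big)+\frac{51}h\Delta_hw\Big\}.
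\]
The right side is nondecreasing in each value of $w$. Since $s^2k^2\le h^2$, Taylor's formula gives Assumption \ref{A3}(ii). Both $W_h$ and $W$ are at bounded distance from $|x_1|$.

From now on we work on the line $x_2=\varepsilon$. There $s=\varepsilon$ and $f=-32\varepsilon\sin^2(\pi p/\varepsilon)$.

\textbf{Step 3.} We bound $W_h$ from below. For $p\in\varepsilon\mathbb Z\cap[-1,1]$ put
\[
l_p(t,x_1)=px_1+\tfrac\varepsilon2(1-t)(1-p^2).
\]
Note that $f=0$ at these slopes. We show by backward induction that $W_h\ge l_p$ for all such $p$. This is clear at $t=1$. For $p=\pm1$ the function $l_p$ solves the scheme, and the claim follows from monotonicity.

For $|p|<1$, replace $w$ by $l_p$ at the points $x_1$ and $x_1\pm h$, and by $l_{p\pm\varepsilon}$ at the points $x_1\pm k$. This does not increase the right side of the scheme. At any time $t'\in[0,1]$,
\[
l_{p+\varepsilon}(t',x_1+k)+l_{p-\varepsilon}(t',x_1-k)-2l_p(t',x_1)=2\varepsilon^3-(1-t')\varepsilon^3\ge\varepsilon^3 .
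\]
Hence $W_h(t,\cdot)\ge l_p(t+h^2,\cdot)+h^2\varepsilon/2\ge l_p(t,\cdot)$. In particular $W_h\ge\varepsilon/2$ at $t=x_1=0$.

\textbf{Step 4.} We bound $W$ from above. Let $P$ solve
\[
P'=\tfrac14+64\sin^2(\pi P),\qquad P(0)=0 .
\]
It is odd, and it increases by one over each interval of length $(\frac14\cdot\frac{257}4)^{-1/2}<\frac14$. So $P(r)\ge4r-1$ for $r\ge0$. The function
\[
\overline W(t,x_1)=\varepsilon^3\int_0^{x_1/\varepsilon^2}P(r)\,dr+\frac\varepsilon8(1-t)+\frac\varepsilon4
\]
is a classical solution of the differential equation in \eqref{ex} on this line. It satisfies
\[
\overline W(1,x_1)\ge2x_1^2/\varepsilon-\varepsilon|x_1|+\varepsilon/4\ge|x_1| .
\]
For $\iota>0$, the function $W-\overline W-\iota(1-t)$ attains its maximum, and the viscosity inequality excludes a maximum with $t<1$. So $W\le\overline W$, and $W\le3\varepsilon/8$ at $t=x_1=0$. With Step 3, the error at this point is at least $\varepsilon/8=h^{1/3}/8$.
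\end{proof}

\begin{remark}
On the line $x_2=\varepsilon$ the noise has size $\varepsilon$, while the nonlinear function $f$ has a Lipschitz constant of order one in $p$. This cannot happen in \eqref{hjb}, where $g$ sees $p$ only through $V=p^\intercal\sigma$.
\end{remark}

\section{Appendix}

\subsection{The proof of Lemma \ref{barrier}}

We prove the upper bounds, the lower bounds being symmetric. Fix $(t_1,x_0)$ and $r\in(0,1]$, and put
\[
\psi(x)=W(t_1,x_0)+\Lambda_1\sqrt{r^2+|x-x_0|^2}.
\]
Then $|F(t,x,y,D\psi,D^2\psi)|\le C_2/r$ for all $(t,x,y)$, with a constant $C_2$.

Since $\Lambda_1>L$, the function $W-\psi-2C_2(t_1-t)/r$ attains its maximum over $[0,t_1]\times\R^n$. The viscosity inequality excludes $t<t_1$, so this maximum is nonpositive. Taking $r=\min(1,\sqrt{t_1-t})$ gives the H\"older estimate for $W$.

Next let $r^2\ge h$ and
\[
\varphi(t,x)=\psi(x)+M(t_1)+\frac{C_3}r\sqrt{r^4+(t-t_1-r^2)^2}.
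\]
For $t\ge t_1$, the last term is at least $C_3\sqrt{(t-t_1)/2}$. For $t\le t_1$, its derivative is at most $-C_3/(\sqrt2\,r)$. So we can fix $C_3$ such that $w_1\le\varphi$ for $t\in[t_1,T]$, and $\partial_t\varphi+F\le-2/r$ for $t\le t_1$.

The function $\varphi$ is of type $(C_4/r,r/C_4)$ for a constant $C_4$. The corresponding error in Lemma \ref{test} is at most $Ch/r$, which is at most $1/r$ if $h_0$ is small. Hence $w_1-\varphi$ cannot attain its maximum at a time $t<t_1$. So $w_1\le\varphi$ on $[0,T]\times\R^n$. For $t<t_1$, take $r^2=\max(h,t_1-t)$ and $x=x_0$, and use the H\"older estimate. For $t\ge t_1$ the claim holds by the definition of $M(t_1)$. \qed

\subsection{The proof of Lemma \ref{local}}

Normalize so that $\varphi_0(\xi)=\varphi_1(\xi)=w_1(\xi)$. Put $\chi=\varphi_1-\varphi_0$ and $r=c\ell/R$, with $c\le1$ to be chosen. Both $\chi$ and $D\chi$ vanish at $\xi$. So, on the cylinder $[t,t+r^2]\times\{|x'-x|\le r\}$,
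\[
|\partial_t^iD^j\chi|\le CR\,\delta^{-1}r^{2-2i-j}\quad\text{for all }i+j\le4 .
\]
Let $0\le\zeta\le1$ be a parabolically scaled cutoff for this cylinder, equal to one near $\xi$. Then $\varphi=\varphi_0+\zeta\chi$ is pointwise a convex combination of $\varphi_0$ and $\varphi_1$. It therefore touches $w_1$ from above at $\xi$, and it equals $\varphi_1$ near $\xi$.

We have $|D\varphi|\le\Lambda_2+CRr/\delta\le\Lambda_2+Cc$. For $c$ small, $\varphi$ is thus of type $(CR/\delta,r)$. By \eqref{scales}, the error in Lemma \ref{test} is at most
\[
CR\,\delta^{-1}(h+R^2h^2\ell^{-2})\le CR^3\delta .
\]
The proof for $w_2$ is the same. \qed

\subsection{The consistency of the scheme (\ref{dpp})}\label{cons}

Let $\varphi$ be of type $(\mu,\ell)$, and put $y=\varphi(t,x)$, $p=D\varphi(t,x)$ and $\varrho=h^2/\ell^2$. Removing $I_h$ changes $\cS$ by $O(\mu h)$. For given $(z,u)$ put
\begin{gather*}
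a_k^\pm=\varphi\big(t+h^2,x+h^2b\pm\sqrt d\,h\sigma_k\big),\qquad r_k=\frac{a_k^+-a_k^-}{2\sqrt d\,h}-z_k,\\
H(z,u)=\partial_t\varphi+\tfrac12\tr[\sigma\sigma^\intercal D^2\varphi]+p^\intercal b+g,
\end{gather*}
with the derivatives taken at $(t,x)$. The $k$-th maximum in \eqref{dpp} equals $\frac12(a_k^++a_k^-)+\sqrt d\,h|r_k|$. By Taylor's formula,
\begin{gather*}
\cS(t,x,y,\varphi)=\inf_{u,z}\Big\{H(z,u)+\frac1{\sqrt d\,h}\sum_k|r_k|\Big\}+O(\mu h+\mu\varrho),\\
r=p^\intercal\sigma(t,x,y,z,u)-z+O(\mu\ell\varrho).
\end{gather*}
Fix $u$, and let $V$ solve the algebraic equation. It suffices to show that the infimum over $z$ is $H(V,u)+O(\mu\varrho)$. The function $H$ is $C\mu$-Lipschitz in $z$, and $\mu\ell\le1$. Let $c$ be a small constant.

Suppose first that $h\le c\ell$. The contraction property gives $|z-V|\le C(|r|+\varrho)$. Since $C\mu\le1/(\sqrt d\,h)$, the lower bound follows. Next, the continuous map $z\mapsto z+r$ sends a ball of radius $C\varrho\le1$ around $V$ into itself. By Brouwer's theorem, $r=0$ at some point of this ball. This gives the upper bound.

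Suppose now that $h>c\ell$. Then $\varrho\ge c^2$, so $H(z,u)\ge H(V,u)-C\mu\varrho$ for all $|z|\le\bar z$. At $z=V$, the term with $r$ is $O(\mu\ell\varrho/h)=O(\mu\varrho)$. \qed

\end{document}
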